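# A short convergence proof for Thukral's secant-type methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of Thukral's theorem on a secant-type method of order $1+\sqrt3$, after correcting three misprints in the definition of the method. An exact identity turns the method into a Newton step with a smooth correction, which needs to be expanded in one variable only. For a $C^5$ function and distinct initial points close to a simple root, the iteration either reaches the root or converges to it. In the latter case the order is exactly $1+\sqrt3$ if an explicit constant is nonzero, and the R-order is at least $3$ if that constant vanishes.

*2010 Mathematics Subject Classification:* 65H05, 41A25.

*Key words and phrases:* Secant-type methods; Simple root; Error equation; Order of convergence.

## 1 Introduction

Newton's method uses one value of $f$ and one of $f'$ per step and converges quadratically to a simple root. Reusing the values from the previous step raises the order without further evaluations. The two-point method of Tiruneh et al. [7] reaches the order $1+\sqrt2$ in this way. Thukral [6] added a correction term to it, and the main theorem of [6] states that the resulting method has order $1+\sqrt3$ for sufficiently differentiable $f$ and sufficiently close initial points.

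The only earlier proof known to us is the one in [6]. It expands each ingredient of the method in two consecutive errors, and then finds the order by assuming that an order exists. Our purpose is to replace this with one algebraic identity and four two-term expansions in a single variable. Convergence and the existence of the order follow from the same estimate.

Two points in the statement need care. First, the displayed definition in [6] contains misprints, and the theorem is false if they are taken literally. We treat the method that the proof in [6] actually analyses. Second, as for the Newton and secant methods, convergence is faster than the nominal order when the leading error coefficient vanishes. Our theorem covers this case as well.

Section 2 fixes the definitions, and section 3 contains the method, the theorem and its proof. Section 4 compares the proof with earlier work. Section 5 gives examples which justify the two points above.

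## 2 Preliminaries

Let $\alpha$ be a simple root of $f$. We write

$$e_n=x_n-\alpha,\qquad c_k=\frac{f^{(k)}(\alpha)}{k!\,f'(\alpha)},\qquad f[x,y]=\frac{f(x)-f(y)}{x-y}.$$

Our $c_k$ is $c_k/c_1$ in the notation of [6]. Equation $(j)$ of [6] is cited as (T$j$). An iteration is stopped if it reaches $\alpha$, so the following definitions concern sequences with $0\ne e_n\to0$.

**Definition 1:** The sequence has *order* $p>1$, with *asymptotic error constant* $\zeta$, if

$$\lim_{n\to\infty}\frac{|e_{n+1}|}{|e_n|^p}=\zeta\in(0,\infty).$$

**Definition 2:** The sequence has *R-order at least* $r>1$ if $|e_n|\le\theta^{r^n}$ for some $\theta\in(0,1)$ and all large $n$.

For a sequence of order $p$, the numbers $-\ln|e_n|$ eventually lie between two positive multiples of $p^n$. Such a sequence therefore has R-order at least $p$, and no higher R-order.

## 3 The methods and their convergence analysis

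Thukral's method is

$$x_{n+1}=x_{n-1}+\frac{x_n-x_{n-1}}{1-\dfrac{f(x_n)\,f[x_n,x_{n-1}]}{f(x_{n-1})\,f'(x_n)}}+\beta, \tag{1}$$

where $u_n=f(x_n)/f'(x_n)$ and

$$\gamma_1=\frac{f'(x_n)-f'(x_{n-1})}{x_n-x_{n-1}},\qquad \gamma_2=\frac{2f'(x_n)+f'(x_{n-1})-3f[x_n,x_{n-1}]}{x_n-x_{n-1}}, \tag{2}$$

$$\beta=u_n^2\left[\frac{\gamma_1-2\gamma_2}{3f'(x_n)}-u_{n-1}\left(\frac{\gamma_2}{f'(x_n)}\right)^2\right]. \tag{3}$$

These formulas differ from the printed (T10)–(T14) in three places. Each correction comes from the proof in [6].

- The derivative in (1) is taken at $x_n$, as in (T22) and in [7]. In (T10) it is printed at $x_{n-1}$.
- The numerator of $\gamma_2$ contains $3f[x_n,x_{n-1}]$, which gives the expansion stated in (T27). The printed term is $3\gamma_1$.
- Formula (3) is the $\beta$ defined by (T28)–(T31). In (T14), $\gamma_1$ replaces $\gamma_2$ and the square is missing.

**Theorem:** *Let $D$ be an open interval, let $f\in C^5(D)$ with $f'\neq0$ in $D$, and let $\alpha\in D$ be a root of $f$. Put $K=c_4+2c_2c_3$. If $x_0\ne x_1$ are sufficiently close to $\alpha$, then the iteration (1)–(3) is well defined. It either reaches $\alpha$ in finitely many steps or converges to $\alpha$ with*

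$$e_{n+1}=(K+o(1))\,e_n^2e_{n-1}^2. \tag{4}$$

*In the latter case:*

*(a) if $K\ne0$, the order is $1+\sqrt3$, with asymptotic error constant $|K|^{1/\sqrt3}$;*

*(b) if $K=0$, the R-order is at least $3$.*

*In particular, the R-order is at least $1+\sqrt3$ in both cases.*

**Proof:** The method is unchanged when we translate the variable or multiply $f$ by a nonzero constant. So let $\alpha=0$ and $f'(0)=1$.

*Step 1: an identity.* Write $x=x_n$, $y=x_{n-1}$, $h=y-x$, $u=u_n$, $v=u_{n-1}$, and put

$$a=\frac{f[x,y]-f'(x)}{h\,f'(x)},\qquad b=\frac{\gamma_2}{f'(x)},\qquad q=1+(h-u)a.$$

Adding the two formulas in (2) gives $\gamma_1+\gamma_2=3af'(x)$, so $\beta=u^2(a-b-vb^2)$. Since $f[x,y]/f'(x)=1+ha$, the number $w=f(y)/f'(x)$ satisfies

$$w=u+h(1+ha)=(h+u)q+u^2a.$$

The denominator in (1) is $1-u(1+ha)/w=hq/w$. Hence $x_{n+1}=y-w/q+\beta$, that is,

$$x_{n+1}=x-u-u^2H(x,y),\qquad H=b+vb^2+\frac aq-a. \tag{5}$$

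The formulas

$$af'(x)=\int_0^1(1-t)f''(x+th)\,dt,\qquad \gamma_1=\int_0^1f''(x+th)\,dt$$

show that $a$ and $b=3a-\gamma_1/f'(x)$ extend across $x=y$ as $C^1$ functions of $(x,y)$. Also $q=1$ at the origin. Thus $H$ is $C^1$ near the origin, and (1) is defined there whenever $y\ne0$ and $y\ne x$.

*Step 2: put $x=0$ in $H$.* Then $u=0$ and $q=1+ya$, so $a/q-a=-(y/q)a^2$. By Taylor's theorem,

$$a=\frac{f(y)-y}{y^2}=c_2+c_3y+O(y^2),\qquad b=\frac{3f(y)/y-f'(y)-2}{y}=c_2-c_4y^2+O(y^3).$$

Both $v=f(y)/f'(y)$ and $y/q$ equal $y-c_2y^2+O(y^3)$. Therefore

$$H(0,y)=b+v(b^2-a^2)+O(y^3)=c_2-Ky^2+O(y^3).$$

For general $x$ we have $H(x,y)=H(0,y)+O(x)$ uniformly in $y$, and $u=x-c_2x^2+O(x^3)$. So (5) gives a constant $C\ge1$ such that, near the origin,

$$x_{n+1}=x^2(Ky^2+R),\qquad |R|\le C\max(|x|,|y|^3). \tag{6}$$

*Step 3: convergence and order.* Choose $\rho\in(0,1)$ so that the above holds, with $|Ky^2+R|\le1$, whenever $|x|,|y|\le\rho$. If $|x_0|,|x_1|\le\rho$, induction gives $|x_{n+1}|\le\rho|x_n|$ for $n\ge1$. Consecutive iterates thus stay distinct, and every step is defined, until the root is reached.

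Suppose that it is never reached. Then $x_n\to0$, and (6) at the preceding index gives $x_n=o(x_{n-1}^2)$. Hence $R=o(x_{n-1}^2)$, which proves (4).

If $K\ne0$, put $p=1+\sqrt3$, $\zeta=|K|^{1/\sqrt3}$ and $d_n=\ln\bigl(|x_n|/(\zeta|x_{n-1}|^p)\bigr)$. Since $p(p-2)=2$ and $\zeta^{p-1}=|K|$, taking logarithms in (4) yields

$$d_{n+1}=(2-p)\,d_n+o(1).$$

As $|2-p|<1$, the sequence $d_n$ is bounded, and $\limsup|d_n|\le|2-p|\limsup|d_n|$. So $d_n\to0$, which is (a).

If $K=0$, put $m_n=\max(C|x_n|,\,C^3|x_{n-1}|^3)$. Then (6) gives $m_{n+1}\le m_n^3$. Choosing $N$ with $m_N<1$, we obtain $|x_n|\le m_N^{3^{n-N}}$ for $n\ge N$, which is (b). ∎

**Remark 1:** Convergence, equation (4) and part (a) need only $f\in C^4$. The remainders in $b$ and $H(0,y)$ become $o(y^2)$, so $R=O(x)+o(y^2)$, and the argument is unchanged.

**Remark 2:** Two further methods are stated in [6] without a proof of their order. The second method, (T38), is said there to produce the same iterates as the first. It is indeed a rearrangement of (1), once its leading "$x_{n-1}-$" is read as "$x_n+$".

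The third method adds the correction (T40) to the method (T9). With $g=\gamma_1/(2f'(x))$ and $\gamma_2$ as in (2), it reads

$$x_{n+1}=x-\frac{u}{1-ug}+u^2(g-b)=x-u-u^2\left(b+\frac{ug^2}{1-ug}\right).$$

This has the form $x-u-u^2H$ with $H$ of class $C^1$ and $H(0,y)=b=c_2-c_4y^2+O(y^3)$. Hence (6), and with it the whole theorem, holds for the third method with $K=c_4$.

## 4 The established proofs

The proof in [6] reaches its error equation through seventeen displayed expansions, (T15), (T16) and (T18)–(T32). Eleven of them concern functions of both errors. Their remainders are not estimated, and (T20) contains the ratio $e_n/e_{n-1}$, which need not be small for arbitrary initial points near the root.

Identity (5) removes this ratio before anything is expanded. It also displays the factor $u^2$, so replacing $x_n$ by the root inside $H$ costs only $O(e_n^3)$. This is why the one-variable expansions of $a$, $b$, $f/f'$ and $y/q$ suffice.

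The error equation (T32) has the coefficient $c_2^3$ in our notation. It differs from $K$ because (T23) and (T26)–(T30) are truncated before all contributions to $e_n^2e_{n-1}^2$ have appeared. The exponents in (T32) are correct.

The general tools used above are classical. The form $x-u-u^2H$ is that of Chebyshev's method, for which $H=f''/(2f')$. The quantity $2\gamma_2$ is the second derivative at $x_n$ of the cubic Hermite interpolant of $f$ at $x_{n-1}$ and $x_n$, and methods of order $1+\sqrt3$ built on such data go back to Traub [8]. Cassel [1] records the error coefficient $c_4$ for Chebyshev–Halley methods with this estimate, which are close to the third method in Remark 2. Corless [2] obtains an error equation of the form (4) for inverse cubic interpolation by a series computation in Maple. These results concern iterations other than (1), and our proof does not use them.

Extending an iteration across $x=y$ by divided differences is also standard; see [3] for the secant method. The passage to a linear recurrence for the logarithms of the errors follows Ostrowski [4] and Traub [8]. Tan et al. [5] give a detailed proof that the order of the secant method exists, and their condition $f''(\alpha)\ne0$ plays the role of $K\ne0$. The contribution of the present paper is the reduction of Thukral's method in Steps 1 and 2.

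## 5 Examples

Both examples use $f(t)=t+t^2$ and $\alpha=0$. Neither is needed for the proof of the theorem.

**Example 1: the misprints must be corrected.** Suppose that a sequence generated by the printed formulas (T10)–(T14) converged to $0$ with order $1+\sqrt3$. With $x=x_n$ and $y=x_{n-1}$ we would have $x=o(y^2)$. The printed $\beta$ is $O(x^2)$, so

$$x_{n+1}=\frac{x-y\omega}{1-\omega}+O(x^2),\qquad \omega=\frac{x(1+x)(1+x+y)}{y(1+y)(1+2y)}=\frac xy\bigl(1-2y+o(y)\bigr).$$

Thus $x_{n+1}\sim2xy$ and $|x_{n+1}|/x_n^2\to\infty$, a contradiction.

**Example 2: case (b) occurs.** For the corrected method we have $K=0$, although $c_2^3=1$. Here $a=b=1$ at $x=0$, and

$$H(0,y)=1+\frac{y^3}{(1+y)(1+2y)}.$$

The rational map $(x,y)\mapsto(x-u-u^2H,\,x)$ has Jacobian determinant $u^2\,\partial H/\partial y$, which is therefore not identically zero. So the map is a local diffeomorphism outside a null set, and preimages of null sets are null. It follows that almost every initial pair near the origin generates a sequence that never reaches the root. By (b) these sequences have R-order at least $3$, so they do not have order exactly $1+\sqrt3$.

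## 6 Conclusion

Thukral's method, with its misprints corrected, is a Newton step followed by the correction $-u^2H$, and its local error is governed by the one-variable function $H(0,y)$. For $C^5$ functions this gives a short proof of local convergence to a simple root. It also shows that a non-terminating iteration started near the root has order exactly $1+\sqrt3$ if and only if $c_4+2c_2c_3\neq0$, and has R-order at least $3$ otherwise.

## References

[1] S. Cassel, Self-accelerating root search and optimisation methods based on rational interpolation, arXiv:2008.04338 (2020).

[2] R. M. Corless, Inverse cubic iteration, arXiv:2007.06571 (2020).

[3] A. Garijo, X. Jarque, Global dynamics of the real secant method, arXiv:1812.10954 (2018).

[4] A. M. Ostrowski, Solution of Equations and Systems of Equations, Academic Press, New York, 1960.

[5] Y. Tan, C. Ye, Q. Zhang, S. Zhao, On convergence of the secant method, arXiv:2510.13228 (2025).

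[6] R. Thukral, Further development of secant-type methods for solving nonlinear equations, Int. J. Adv. Math. 2018 (5) (2018) 45–53.

[7] A. T. Tiruneh, W. N. Ndlela, S. J. Nkambule, A two-point Newton method suitable for non-convergent cases and with super-quadratic convergence, Adv. Numer. Anal. 2013, art. ID 687382. See also arXiv:1210.5766, equation (1).

[8] J. F. Traub, Iterative Methods for the Solution of Equations, Prentice-Hall, Englewood Cliffs, 1964.
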